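# Square-root lasso versus non-convex losses under correlated regressors: A tight high-SNR lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alrashdi and Alrasheedi analyzed the square-root lasso (sqrt-lasso) for left-correlated Gaussian designs and tuned its regularization coefficient. This paper asks how much more can be gained by changing its loss. We keep the ℓ₁ penalty and allow non-convex, non-separable functions of the residual, chosen with knowledge of the model but independently of the realized design and noise. The loss is arbitrary in underdetermined systems and Lipschitz otherwise. For proportional dimensions, Gaussian noise and a bounded correlation spectrum, we prove an explicit lower bound on the error of every global minimizer at high signal-to-noise ratio (SNR). The sqrt-lasso attains it with a closed-form coefficient. The proof uses ultrametricity to obtain a Cramér–Rao type inequality without assuming replica symmetry. The optimality does not extend to low SNR: for weak binary signals in an uncorrelated overdetermined system, we construct a non-convex loss that beats every tuning of the sqrt-lasso.

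**Keywords:** square-root lasso; non-convex loss; lower bound; correlated design; ultrametricity; MIMO

**Mathematics Subject Classification:** 62J07, 62E20, 60G15, 82D30

## 1. Introduction

### 1.1. Motivation

Consider the recovery of a sparse vector $\theta_0\in\mathbb R^N$ from

$$y=A\theta_0+\sigma w,\qquad A=N^{-1/2}\Psi^{1/2}G,\tag{1.1}$$

where $G\in\mathbb R^{M\times N}$ and $w\in\mathbb R^M$ have independent standard normal entries. In a multiple-input multiple-output (MIMO) link, $\Psi$ describes the correlation between receive antennas. Alrashdi and Alrasheedi [1] studied the sqrt-lasso [2],

$$\min_\theta\ \frac{\|y-A\theta\|}{\sqrt M}+\frac{\gamma}{M}\|\theta\|_1,\tag{1.2}$$

in this model and applied it to generalized space shift keying (GSSK).

The receiver in [1] knows $\Psi$, yet this knowledge enters (1.2) only through the scalar $\gamma$. Since observations along different eigenvectors of $\Psi$ have different quality, one might whiten, reweight or trim the residual, or even confine it to a codebook. Each of these choices leads to a program

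$$\min_\theta\ L(y-A\theta)+\lambda\|\theta\|_1.\tag{1.3}$$

Our goal is to find the smallest error that such a program can reach at high SNR, regardless of computational cost.

### 1.2. Related works on the limits of regularized estimators

For $\Psi=I$, the noise sensitivity of the lasso was found in [3] and that of the sqrt-lasso in [4]. Left correlation was treated in [1, 5]. These works fix the loss.

The best separable convex loss for unpenalized regression was studied in [6], and a Fisher information bound for such losses appears in [7]. The convex Gaussian minimax theorem (CGMT) [8] gives error formulas for convex losses with convex penalties [9]. In the other direction, [10] and [11] fix the squared loss and prove lower bounds over convex penalties, for Gaussian and right-rotationally invariant designs respectively. We borrow from [10] the device of a small ridge term centered at the true signal.

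For separable non-convex losses, [12] proves the replica-symmetric formula under weak convexity and a stability condition; see also [13, 14]. When replica symmetry breaks, [15] gives conjectural formulas for the global optimum. We know of no earlier sharp bound that holds over all non-convex losses in the proportional regime.

Our proof uses Panchenko's results on ultrametricity and synchronization [16–18] and the algebra of Parisi matrices [19]. It never computes the optimal cost of (1.3).

### 1.3. Summary of contributions

- We prove a high-SNR lower bound for (1.3) in the proportional regime. If $\lim M/N<1$, it covers every loss chosen independently of $(G,w)$ and every data-dependent $\lambda$. For other aspect ratios it covers Lipschitz losses (Theorem 3.1).
- We show that the sqrt-lasso attains the bound whenever it is finite (Theorem 3.2).
- We construct a Lipschitz loss that beats the sqrt-lasso at low SNR when $\Psi=I$ and $\lim M/N>1$ (Proposition 4.1).

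### 1.4. Paper organization

Section 2 gives the assumptions, Section 3 the main results, Section 4 the GSSK application, and Section 5 the limitations. The proofs are in the appendices.

## 2. Problem setup

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $x_+=\max(x,0)$, and $H$ for a standard normal variable. "W.h.p." means on events whose probability tends to one as $N\to\infty$. Positive constants $c,C$ do not depend on $N$ and may change between lines.

### 2.2. Modeling assumptions

The signal $\theta_0$ is deterministic. It has exactly $S$ nonzero entries, each of magnitude at least $E$. We assume $M/N\to\zeta\in(0,\infty)$ and $S/N\to\Delta\in(0,1)$. The eigenvalues $q_j$ of $\Psi$ lie in a fixed interval $[0,\bar q]$, and their empirical law converges to $\nu$. We call $(\zeta,\Delta,\nu,\bar q)$ the model parameters.

A *loss* is a deterministic Borel function $L=L_N:\mathbb R^M\to\mathbb R\cup\{+\infty\}$. It may depend on $\Psi$, $\sigma$ and even $\theta_0$. It is *$K$-regular* if it is $K\sqrt N$-Lipschitz. Let $\mathcal M(L,\lambda)$ be the set of global minimizers of (1.3) with finite cost. The sqrt-lasso has $\lambda=1$ and the regular loss $L(r)=\sqrt M\|r\|/\gamma$.

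### 2.3. Performance metric

We use the root-mean-squared error, $\text{r.m.s.e.}=\|\widehat\theta-\theta_0\|/\sqrt N$.

## 3. Main results

Define

$$\delta=\min_{t\ge0}\big\{\Delta(1+t^2)+2(1-\Delta)\mathbb E(H-t)_+^2\big\},\qquad J(a)=\zeta\int\frac{q}{1+aq}\,d\nu(q).\tag{3.1}$$

Let $t_\star>0$ be the minimizer in (3.1), and set

$$a_\star=\sup\{a\ge0:\ aJ(a)<\delta\}.$$

The function $aJ(a)$ is nondecreasing. Hence $a_\star$ is finite exactly when $\delta<\zeta\,\nu((0,\infty))$, and then $a_\star J(a_\star)=\delta$.

**Theorem 3.1 (Lower bound).** *Under the assumptions of Section 2.2, fix $0<a<a_\star$.*

*(i) Let $\zeta<1$. There is $E_0$, depending only on $a$ and the model parameters, with the following property. If $E\ge E_0\sigma$, then for every sequence of losses, w.h.p.,*

$$\text{r.m.s.e.}>\sigma\sqrt a\quad\text{for all }\widehat\theta\in\bigcup_{\lambda>0}\mathcal M(L,\lambda).$$

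*(ii) For any $\zeta$ and $K$, the same holds for $K$-regular losses and all $\widehat\theta\in\mathcal M(L,1)$, with $E_0$ depending also on $K$.*

*Proof.* See Appendices A and B. □

**Theorem 3.2 (Tightness).** *Under the same assumptions, suppose $a_\star<\infty$ and set*

$$\gamma_\star=t_\star\sqrt{\frac{\zeta\delta}{a_\star(\zeta-\delta)}}.\tag{3.2}$$

*For every $\epsilon>0$ there is $E_0$ such that, if $E\ge E_0\sigma$, then w.h.p. every solution of (1.2) with $\gamma=\gamma_\star$ has $\text{r.m.s.e.}\le\sigma(\sqrt{a_\star}+\epsilon)$.*

*Proof.* See Appendix C. □

**Remark 3.1.** The coefficient $\gamma_\star$ does not involve $\sigma$. For $\Psi=I$ and $\zeta>\delta$ we get $a_\star=\delta/(\zeta-\delta)$, the noise sensitivity of [3, 4]. Since sparse signals may have arbitrarily large entries, Theorem 3.1 also bounds the worst-case error from below at every noise level.

**Remark 3.2.** The proof rests on two inequalities. Take $\sigma=1$, let $\alpha$ be the r.m.s.e., and let $\tau^2$ be the variance of the sign-adjusted errors on the support. Up to small corrections, a low-temperature Gibbs sample satisfies

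$$\tau^2\ge1/J(\alpha^2),\qquad\alpha^2\ge\delta\tau^2.$$

The first is the Cramér–Rao bound that would hold if the other errors acted as independent Gaussian interference. A non-convex program can select its interference from exponentially many candidates, and the main work is to show that this selection does not help.

## 4. Application: GSSK modulation in a MIMO system

A GSSK signal has entries in $\{0,E\}$, so it satisfies our assumptions. The simulations in [1] use $\Psi_{jk}=\rho^{|j-k|}$ with $0\le\rho<1$.

**Corollary 4.1 (Toeplitz correlation).** *For this $\Psi$, let $x=\delta/\zeta<1$ and $k=(1+\rho^2)/(1-\rho^2)$. Then*

$$a_\star=\frac{kx^2+x\sqrt{1+(k^2-1)x^2}}{1-x^2}.$$

*In particular, $a_\star$ increases with $\rho$ and $\gamma_\star$ decreases.*

*Proof.* By Szegő's theorem, $1/q$ is distributed under $\nu$ as $k-\sqrt{k^2-1}\cos\phi$ with $\phi$ uniform on the circle. Thus $aJ(a)=\zeta a/\sqrt{a^2+2ak+1}$. Setting this equal to $\delta$ gives the formula. □

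For $\Delta=0.2$ and $\rho=0.3$, as in [1], the high-SNR limit of the r.m.s.e. is about $1.30\sigma$ at $\zeta=0.85$ and $0.601\sigma$ at $\zeta=2$.

At low SNR the comparison changes. Note that the zero estimate has limiting squared r.m.s.e. $\Delta E^2$.

**Proposition 4.1 (A better loss at low SNR).** *Let $\Psi=I$, $\zeta>1$, $\sigma=1$ and $\theta_0\in\{0,E\}^N$. There is $c>0$, depending only on $\zeta$ and $\Delta$, such that the following hold for every sufficiently small fixed $E>0$.*

*(a) W.h.p., every solution of (1.2), for every $\gamma>0$, has $\text{r.m.s.e.}^2\ge\Delta E^2-e^{-c/E^2}$.*

*(b) For some $K$ there are $K$-regular losses, not depending on the support of $\theta_0$, such that w.h.p. $\mathcal M(L,1)$ is nonempty and all its points have*

$$\text{r.m.s.e.}^2\le\Delta E^2-cE^4/\log(1/E).$$

*Proof.* See Appendix D. □

Part (a) is a tuning-uniform version of a property of the lasso found in [20].

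## 5. Conclusions and future work

At high SNR, tuning $\gamma$ already achieves the smallest r.m.s.e. available from the losses of Theorem 3.1. Several limitations remain.

- **Regularity.** For $\zeta\ge1$ we need a Lipschitz loss.
- **Finite SNR.** The threshold $E_0$ is not explicit, and the best loss at a given SNR is unknown.
- **Scope.** The bound concerns the r.m.s.e. of (1.3). It does not cover other penalties, post-processing, or losses built from the realized channel.

## A. Proof of the lower bound

### A.1. Reduction to a linearized problem

Divide by $\sigma$, rotate the observations, and permute and flip the columns of $G$. We may then assume $\sigma=1$, $\Psi=Q=\operatorname{diag}(q_j)$, and $\theta_{0,i}\ge E$ for $i\le S$. These steps preserve $K$-regularity. Put $e=\theta-\theta_0$ and

$$f(e)=\sum_{i\le S}e_i+\sum_{i>S}|e_i|.$$

Then

$$0\le\|\theta_0+e\|_1-\|\theta_0\|_1-f(e)=2\sum_{i\le S}(-e_i-\theta_{0,i})_+\le\frac{\|e\|^2}{2E}.\tag{A.1}$$

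Split the sorted eigenvalues into finitely many classes, indexed by $c$, of sizes $M_c$ with $M_c/N\to\zeta_c>0$. Give each class a constant $\tilde q_c>0$ that bounds its eigenvalues from above for large $N$. Since $aJ(a)<\delta$, a fine enough choice gives

$$a\tilde J(a)<\delta,\qquad\text{where }\tilde J(x)=\sum_c\frac{\zeta_c}{x+1/\tilde q_c}.$$

Write $w=w'+Q^{1/2}\xi$, where all entries of $w'$ and $\xi$ are independent centered Gaussians and $\xi_j$ has variance $1/\tilde q_c$ in class $c$. Then

$$L(y-A\theta)=\Lambda(z(e)),\qquad z(e)=\xi-Ge/\sqrt N,\qquad\Lambda(z)=L(w'+Q^{1/2}z).$$

A statement that holds w.h.p. for every sequence of functions $\Lambda$ in a class holds uniformly over that class. We may therefore condition on $w'$ and treat $\Lambda$ as deterministic.

**Proposition A.1.** *For every $K$ there are $\eta>0$ and $\bar a>a$ with the following property. For every sequence of $K\sqrt N$-Lipschitz functions $\Lambda$, the function $F(e)=\Lambda(z(e))+f(e)$ satisfies, w.h.p.,*

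$$\min_{\|e\|^2\le\bar aN}F(e)\le\min_{\|e\|^2\le aN}F(e)-\eta N.$$

### A.2. Proof of Theorem 3.1 from Proposition A.1

**Part (ii).** Here $\Lambda$ is $K\sqrt{\bar qN}$-Lipschitz. By (A.1), a minimizer with $\|\widehat e\|^2\le aN$ would satisfy $F(\widehat e)\le\min_{\|e\|^2\le\bar aN}F+\bar aN/(2E)$. Proposition A.1 excludes this when $E>\bar a/(2\eta)$.

**Part (i).** Let $K=2/(1-\sqrt\zeta)$. W.h.p., $G/\sqrt N$ has a right inverse of norm at most $K$. For each nonempty sublevel set $B_t=\{\Lambda\le t\}$, define

$$\Lambda_t(z)=K\sqrt N\operatorname{dist}(z,B_t).$$

Let $Nu_t$ and $Nv_t$ be the minima of $\Lambda_t(z(e))+f(e)$ over $\|e\|^2\le aN$ and $\|e\|^2\le\bar aN$, respectively.

Take $\widehat\theta\in\mathcal M(L,\lambda)$ and $t=\Lambda(z(\widehat e))$. For any $e$ and $b\in B_t$ there is $e'$ with $z(e')=b$ and $\|e'-e\|_1\le K\sqrt N\|z(e)-b\|$. Optimality gives $\|\widehat\theta\|_1\le\|\theta_0+e'\|_1$. Hence $\widehat e$ minimizes $\Lambda_t(z(e))+\|\theta_0+e\|_1$. If $\|\widehat e\|^2\le aN$, then $f(\widehat e)\le\sqrt a\,N$ and (A.1) imply

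$$u_t\le\sqrt a\quad\text{and}\quad u_t\le v_t+\bar a/(2E).\tag{A.2}$$

We exclude (A.2) for all $t$ at once. Both $u_t$ and $v_t$ are nonincreasing in $t$, and $u_t\ge v_t\ge-\sqrt{\bar a}$. They are $C/\sqrt N$-Lipschitz in $(G,\xi)$, so their variances are $O(1/N)$ uniformly in $t$. Proposition A.1 gives $\mathbb Eu_t\ge\mathbb Ev_t+\eta-o(1)$, also uniformly.

Put $\epsilon=\eta/6$ and $I_j=\{t:j\epsilon\le\mathbb Ev_t<(j+1)\epsilon\}$. For $t\in I_j$, the events $\{u_t<(j-1)\epsilon+\eta\}$ and $\{v_t>(j+2)\epsilon\}$ have uniformly vanishing probability. Each of these two families is nested in $t$, so its union also has vanishing probability. Thus w.h.p. $u_t-v_t\ge\eta/2$ throughout $I_j$.

Finitely many $I_j$ cover $\{t:\mathbb Ev_t\le\sqrt a+1\}$. For the remaining $t$, the same nesting argument gives $u_t>\sqrt a$ w.h.p. So (A.2) fails for every $t$ when $E>\bar a/\eta$. □

### A.3. A Gibbs measure

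We turn to Proposition A.1. Choose $a_1>a$ and $\mu>0$ such that

$$a_1\tilde J(a_1)<\delta\big(1-\mu\sqrt{a_1/\Delta}\big)_+^2,\tag{A.3}$$

and set $\eta=\mu(a_1-a)/8$.

Replace $\Lambda$ by $\mathbb E_g\Lambda(\cdot+\epsilon g)$, where $g$ is standard normal and $\epsilon>0$ is small enough that $\Lambda$ changes by at most $\eta N$. It suffices to prove a gap of $3\eta N$ for this smooth function. Its second derivatives are $\mathbb E_g[g_j\partial_j\Lambda(\cdot+\epsilon g)]/\epsilon$, so from now on $\sum_j|\partial_j^2\Lambda|\le CN$. We also normalize $\Lambda(0)=0$.

For $\omega=(\ell,\mu_1,\mu_2)\in(0,2)\times(\mu/2,2\mu)^2$, let

$$V_1(x)=\ell x+\tfrac{\mu_1}2x^2,\qquad V_2(x)=|x|+\tfrac{\mu_2}2x^2,$$

$$U_\omega(e)=\Lambda(z(e))+\sum_{i\le S}V_1(e_i)+\sum_{i>S}V_2(e_i).$$

Let $\langle\cdot\rangle$ denote the average under the density $e^{-\beta U_\omega}/\mathcal Z$, where $\beta\ge1$.

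Put $\Gamma=2+K\|G\|/\sqrt N$. This variable has bounded moments and is bounded by a constant w.h.p. The function $U_\omega$ is a $\Gamma\sqrt N$-Lipschitz function plus a quadratic form between $\mu\|e\|^2/4$ and $\mu\|e\|^2$. Bounding $\mathcal Z$ below by the integral over a unit cube gives

$$\big\langle\mathbb 1\{\|e\|>t\sqrt N\}\big\rangle\le e^{-ct^2N}\qquad(t\ge C\Gamma).\tag{A.4}$$

A cube of side $1/\beta$ around a minimizer gives $\int e^{-\beta(U_\omega-\min U_\omega)}\ge(C\beta)^{-N}$ w.h.p. Also $\int e^{-(U_\omega-\min U_\omega)}\le C^N$. In both bounds $C$ is independent of $\beta$ and $\omega$. We can therefore fix $\beta$ so large that, w.h.p.,

$$\big\langle\mathbb 1\{U_\omega>\min U_\omega+\eta N/2\}\big\rangle\le(C^2\beta)^Ne^{-(\beta-1)\eta N/2}\le e^{-N}.\tag{A.5}$$

The functions $N^{-1}\mathbb E\log\mathcal Z$ are convex in $\omega$ and uniformly bounded. It is enough to prove the proposition along a subsequence of any given subsequence, so assume that they converge to a convex function $\varphi$. The Gaussian Poincaré inequality and (A.4) give $\operatorname{Var}(\log\mathcal Z)\le CN$.

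Call $\omega$ *good* if $\varphi$ is differentiable there. Good points are dense. At a good point, Chernoff's bound yields constants $m$, $\tau$ and $\alpha$, determined by $\nabla\varphi(\omega)$, such that

$$\frac1S\sum_{i\le S}e_i\to m,\qquad\frac1S\sum_{i\le S}(e_i-m)^2\to\tau^2,\qquad\frac{\|e\|^2}N\to\alpha^2.\tag{A.6}$$

Here the convergence means that, w.h.p., any fixed deviation has Gibbs probability at most $e^{-cN}$.

**Lemma A.1 (On the support).** *At a good point, $m<0$ and $\tau^2\tilde J(\alpha^2)\ge(1-\mu_1|m|/\ell)_+^2$.*

*Proof.* See Appendix B. □

**Lemma A.2 (Off the support).** *At a good point with $\ell\le1$ and $\mu_1\le\mu_2$, put $D=V_2-V_1\ge0$. Then*

$$\alpha^2\ge\Delta(m^2+\tau^2)+2(1-\Delta)\,\mathbb E\big[(m+\tau H)_+^2\,e^{-\beta D(m+\tau H)}\big].$$

*Proof.* Use primes for the system in which the coordinate $x=e_{S+1}$ has potential $V_1$ instead of $V_2$. For every $\omega$, Jensen's inequality gives

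$$\beta\langle D(x)\rangle\le\log(\mathcal Z'/\mathcal Z)\le\beta\langle D(x)\rangle'.$$

Both bounds have expectation $O(1)$, by (A.4) and exchangeability within each block of coordinates. The primed system therefore has the same limit $\varphi$, and hence the same constants in (A.6).

Under $\mathbb E\langle\cdot\rangle'$, the law of $(e_1,\dots,e_{S+1})$ is invariant under rotations fixing the all-ones vector. So $x$ converges in law to $m+\tau H$.

At the given point $D\ge0$, so $\mathcal Z'\ge\mathcal Z$ and

$$\langle x_+^2\rangle=\frac{\mathcal Z'}{\mathcal Z}\big\langle x_+^2e^{-\beta D(x)}\big\rangle'\ge\big\langle x_+^2e^{-\beta D(x)}\big\rangle'.$$

Flipping column $S+1$ of $G$ shows that $\mathbb E\langle x^2\rangle=2\mathbb E\langle x_+^2\rangle$. By exchangeability, $(1-\Delta)\mathbb E\langle x^2\rangle\to\alpha^2-\Delta(m^2+\tau^2)$. Fatou's lemma finishes the proof. □

### A.4. Proof of Proposition A.1

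Take good points with $\ell<1$ and $\mu_1<\mu_2$ that converge to $(1,\mu,\mu)$. Suppose that $\alpha^2\le a_1$ at infinitely many of them, and pass to a limit point of $(m,\tau,\alpha)$. Since $D\to0$ pointwise, Lemma A.2 and (3.1) give $\alpha^2\ge\delta\tau^2$. Also $\Delta m^2\le a_1$. Lemma A.1 then gives

$$a_1\tilde J(a_1)\ge\alpha^2\tilde J(\alpha^2)\ge\delta\big(1-\mu\sqrt{a_1/\Delta}\big)_+^2,$$

which contradicts (A.3).

Hence $\alpha^2>a_1$ at good points arbitrarily close to $(1,\mu,\mu)$. At such a point, (A.5) and (A.6) show that w.h.p. there is $e$ with

$$\|e\|^2>a_1N,\qquad U_\omega(e)\le\min U_\omega+\eta N/2.$$

Comparison with $U_\omega(0)$ gives $\|e\|^2\le\bar aN$, where $\bar a$ depends only on $K,\mu,\eta,\zeta$. Take $\omega$ so close to $(1,\mu,\mu)$ that $U_\omega$ and $F+\frac\mu2\|\cdot\|^2$ differ by at most $\eta N/4$ on this ball. Then every $e'$ with $\|e'\|^2\le aN$ satisfies

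$$F(e)\le F(e')-\tfrac\mu2(a_1-a)N+\eta N=F(e')-3\eta N.\qquad\square$$

## B. A Cramér–Rao inequality without replica symmetry: Proof of Lemma A.1

### B.1. Perturbation

We adapt the standard perturbation of [17, Chapter 3]. For $n=(n_1,n_2)\in\{0,\dots,N\}^2$, let $\mathcal G_n$ be independent smooth centered Gaussian fields on $\mathbb R^N$ with covariances

$$\mathcal K_n(e,e')=\exp\Big(-\frac{n_1}N\sum_{i\le S}(e_i-e_i')^2-\frac{n_2}N\sum_{i>S}(e_i-e_i')^2\Big).$$

Add $\mathcal G=\sum_nu_nb_n\mathcal G_n$ to the Gibbs exponent, where $b_n=2^{-n_1-n_2}N^{1/3}$ and $u_n\in[0,3]$.

For $\chi\ge0$, Jensen's inequality bounds the perturbed average of $\chi$ by $\langle\chi\,e^{\mathcal G-\langle\mathcal G\rangle}\rangle$. The mean of this bound over $\mathcal G$ is at most $e^{CN^{2/3}}\langle\chi\rangle$. Thus (A.4) and (A.6) survive the perturbation after averaging over $\mathcal G$. From now on $\langle\cdot\rangle$ is the perturbed average, and $e^1,e^2,\dots$ are independent samples from it, called replicas.

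Fix $n$, and regard $\psi=\log\mathcal Z$ as a convex function of $u_n$. Gaussian integration by parts gives $0\le\mathbb E\psi'\le3b_n^2$, and Gaussian concentration gives $\mathbb E|\psi-\mathbb E\psi|\le C\sqrt N$. Now $\psi''/b_n^2$ is the Gibbs variance of $\mathcal G_n$, and $\psi'=b_n\langle\mathcal G_n\rangle$ lies between the difference quotients of step $h\in(0,1)$. Therefore

$$\int_1^2\mathbb E\big\langle|\mathcal G_n-\mathbb E\langle\mathcal G_n\rangle|\big\rangle\,du_n\le\sqrt3+6hb_n+\frac{C\sqrt N}{hb_n}.$$

For $h=N^{-1/12}$ this is $o(b_n)$. By averaging over $(u_n)$, we can choose deterministic $u_n\in[1,2]$, depending on $N$, so that the integrand is $o(b_n)$ for every fixed $n$.

Let $\chi$ be a uniformly bounded function of $(G,\xi,e^1,\dots,e^k)$. Integrating $\mathbb E\langle\chi\,(\mathcal G_n(e^1)-\mathbb E\langle\mathcal G_n\rangle)\rangle$ by parts yields

$$k\,\mathbb E\langle\chi\mathcal K_n(e^1,e^{k+1})\rangle-\mathbb E\langle\chi\rangle\,\mathbb E\langle\mathcal K_n(e^1,e^2)\rangle-\sum_{l=2}^k\mathbb E\langle\chi\mathcal K_n(e^1,e^l)\rangle\to0.\tag{B.1}$$

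### B.2. Limiting overlaps

Put $z^k=z(e^k)$ and $p^k=\beta\nabla\Lambda(z^k)$, and define

$$R_{kl}=\frac{e^k\cdot e^l}N,\qquad T_{kl}=\frac1S\sum_{i\le S}(e_i^k-m)(e_i^l-m).$$

For each class $c$, let $Z^c_{kl}$, $W^c_{kl}$, $P^c_{kl}$ and $\kappa^c_k$ be the averages over $j$ in that class of

$$z_j^kz_j^l,\qquad z_j^kp_j^l,\qquad p_j^kp_j^l,\qquad\beta\,\partial_j^2\Lambda(z^k).$$

All these variables have bounded moments of every order. Pass to a subsequence along which their joint law converges, and keep the same symbols for the limits. Then $R_{kk}=\alpha^2$ and $T_{kk}=\tau^2$.

Let $\mathcal F_k$ be generated by all the limiting variables with replica indices at most $k$. In the limit, the two distances in $\mathcal K_n$ are an invertible affine function of $(R,T)$. The functions $\mathcal K_n$ determine laws, so (B.1) gives the Ghirlanda–Guerra identities in the following form.

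**(GG)** Given $\mathcal F_k$, the pair $(R,T)_{1,k+1}$ has the law of the uniform mixture of $k$ choices: an independent copy of $(R,T)_{12}$, and the values $(R,T)_{1l}$ for $2\le l\le k$.

We use the following known facts. Let $O$ and $O'$ be jointly exchangeable positive semidefinite infinite arrays with constant diagonals. Suppose that the pair satisfies (GG) for its own filtration. Then:

1. $O_{12}\ge0$ almost surely (Talagrand's positivity principle, [17, Chapter 2]).
2. $O_{23}\ge\min(O_{12},O_{13})$ almost surely (ultrametricity [16]).
3. The support of $(O_{12},O'_{12})$ is totally ordered coordinatewise (synchronization [18]).

Facts 1 and 2 apply to arrays through the Dovbysh–Sudakov representation [17, Chapter 1]. Fact 3 follows from fact 2. Otherwise (GG) would make the pairs $12$ and $13$ oppositely ordered with positive probability. The pair $23$ would then take the smaller value in both arrays, violating fact 2 for $O+O'$.

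Applying these facts to $\Delta T$ and $R-\Delta T$, and to $R$, shows that $R$ is nonnegative and ultrametric and that $T_{12}$ is a nondecreasing function of $R_{12}$.

The other arrays need not be functions of $R$, but their conditional means have a simple form. Given thresholds $r_1,\dots,r_k$ with maximum $r_{l_0}$, ultrametricity gives

$$\bigcap_{l\le k}\{R_{l,k+1}\ge r_l\}=\{R_{l_0,k+1}\ge r_{l_0}\}\cap\bigcap_{l\ne l_0}\{R_{l\,l_0}\ge r_l\}.$$

By (GG), the conditional law of $(R_{l,k+1})_{l\le k}$ given $\mathcal F_k$ therefore depends only on $(R_{ll'})_{l,l'\le k}$. Induction on $k$ and exchangeability give, for $\mathsf A\in\{Z^c,W^c,P^c\}$ and $k\ne l$,

$$\mathbb E[\mathsf A_{kl}\mid R]=\mathbb E[\mathsf A_{kl}\mid R_{kl}],\qquad\mathbb E[\mathsf A_{kk}\mid R]=\mathbb E\mathsf A_{11},\qquad\mathbb E[\kappa^c_k\mid R]=\mathbb E\kappa^c_1=:\kappa^c.\tag{B.2}$$

Let $R(s)$, $0<s<1$, be the quantile function of $R_{12}$. Represent each array $\mathsf A$ by its *kernel*, the pair

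$$\mathsf A_d=\mathbb E\mathsf A_{11},\qquad\mathsf A(s)=\mathbb E[\mathsf A_{12}\mid R_{12}=R(s)].$$

By exchangeability, $W^c_{12}$ and $W^c_{21}$ give the same kernel.

For real $v_1,v_2$, the array $v_1^2Z^c_{kl}+v_1v_2(W^c_{kl}+W^c_{lk})+v_2^2P^c_{kl}$ is positive semidefinite. So is its conditional mean given $R$. By (B.2), this mean has a constant diagonal and off-diagonal entries that are a fixed function of $R_{kl}$. It therefore satisfies (GG) jointly with $R$. Facts 1 and 3 now show that, after a change on a null set,

$$\mathbf C^c=\begin{pmatrix}Z^c&W^c\\W^c&P^c\end{pmatrix}\quad\text{satisfies}\quad0\preceq\mathbf C^c(s)\preceq\mathbf C^c(s')\preceq\mathbf C^c_d\quad(s<s').\tag{B.3}$$

### B.3. The kernel algebra

The rules in this subsection are those of Parisi matrices [19]. Write $\mathsf A(0)$ for the right limit at zero, and put

$$\widehat{\mathsf A}=\mathsf A_d-\int_0^1\mathsf A(t)\,dt,\qquad[\mathsf A](s)=\int_0^s\big(\mathsf A(s)-\mathsf A(t)\big)\,dt.$$

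Regard two kernels as arrays with constant diagonals and with off-diagonal entries determined by $R_{kl}$. Define their product by

$$(\mathsf A*\mathsf B)_d=\mathbb E[\mathsf A_{11}\mathsf B_{11}-\mathsf A_{12}\mathsf B_{12}],$$

$$(\mathsf A*\mathsf B)(s)=\mathbb E[\mathsf A_{11}\mathsf B_{12}+\mathsf A_{12}\mathsf B_{22}-2\mathsf A_{13}\mathsf B_{23}\mid R_{12}=R(s)].$$

Its identity $I$ has $I_d=1$ and $I(s)=0$. By ultrametricity, $(\mathsf A_{13}-\mathsf A_{12})(\mathsf B_{23}-\mathsf B_{12})$ vanishes unless $R_{13}=R_{23}<R_{12}$. Hence (GG) with $k=2$ gives

$$(\mathsf A*\mathsf B)(s)=\widehat{\mathsf A}\,\mathsf B(s)+\widehat{\mathsf B}\,\mathsf A(s)-\int_0^s(\mathsf A(s)-\mathsf A(t))(\mathsf B(s)-\mathsf B(t))\,dt.$$

The last integral is the derivative in $s$ of $s\int_0^s\mathsf{AB}-\int_0^s\mathsf A\int_0^s\mathsf B$. It follows that

$$\begin{aligned}\widehat{\mathsf A*\mathsf B}&=\widehat{\mathsf A}\,\widehat{\mathsf B},\\(\mathsf A*\mathsf B)(0)&=\widehat{\mathsf A}\,\mathsf B(0)+\widehat{\mathsf B}\,\mathsf A(0),\\ [\mathsf A*\mathsf B]&=\widehat{\mathsf A}\,[\mathsf B]+\widehat{\mathsf B}\,[\mathsf A]-[\mathsf A][\mathsf B].\end{aligned}\tag{B.4}$$

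Also, $[\mathsf A](s)/s^2$ is the derivative of $s^{-1}\int_0^s\mathsf A$. For nondecreasing $\mathsf A$ this gives

$$\mathsf A_d=\mathsf A(0)+\widehat{\mathsf A}+\int_0^1[\mathsf A](s)\,\frac{ds}{s^2}.\tag{B.5}$$

### B.4. Integration by parts

Define $\Sigma^c_{kl}=R_{kl}+1/\tilde q_c$ and the kernels

$$X^c=\kappa^cI-P^c,\qquad Y=\beta\mu_1I+\sum_c\zeta_cX^c.$$

We claim that

$$W^c=\Sigma^c*X^c,\qquad Z^c=\Sigma^c-\Sigma^c*W^c,\tag{B.6}$$

$$Y*T=I,\qquad\widehat Y\,m=-\beta\ell.\tag{B.7}$$

Work first at finite $N$. For a function $\chi$ of $k$ replicas, write $\sum^*_lx_l=\sum_{l\le k}x_l-kx_{k+1}$. Let $\phi$ be smooth and compactly supported.

For $j$ in class $c$, the Gaussian process $z_j(\cdot)$ has covariance $\Sigma^c$. Thus

$$\mathbb E\langle z_j^1\chi\rangle=\mathbb E\Big\langle\sum_{l\le k}\Sigma^c_{1l}\frac{\partial\chi}{\partial z_j^l}-\chi\sum\nolimits_l^*\Sigma^c_{1l}\,p_j^l\Big\rangle.$$

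Take $\chi=p_j^1$ and $\chi=z_j^1$ with $k=1$. Then take $\chi=p_j^2\phi(R_{12})$ and $\chi=z_j^2\phi(R_{12})$ with $k=2$, where superscripts are replica indices. Average over the class, let $N\to\infty$, and condition on $R$ using (B.2). This gives the diagonal and off-diagonal parts of (B.6).

For $i\le S$ we have $\beta\,\partial_iU_\omega=\beta\ell+\beta\mu_1e_i-(G^\top p)_i/\sqrt N$. Let $\chi$ depend only on the replicas. Integrate by parts in $e_i^1$, and then in column $i$ of $G$:

$$\mathbb E\Big\langle\frac{\partial\chi}{\partial e_i^1}\Big\rangle=\mathbb E\Big\langle\chi\Big(\beta\ell+\beta\mu_1e_i^1+\sum_c\frac{M_c}N\Big(\kappa_1^ce_i^1-\sum\nolimits_l^*P^c_{1l}e_i^l\Big)-\partial_i\mathcal G(e^1)\Big)\Big\rangle.$$

Take $\chi=1$, $\chi=e_i^1-m$ and $\chi=(e_i^2-m)\phi(R_{12})$, and average over $i\le S$. The left sides are $0$, $1$ and $O(1/N)$, respectively. Since

$$|\operatorname{Cov}(\partial_i\mathcal G(e),\mathcal G(e'))|\le CN^{-1/3}|e_i-e_i'|,$$

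integration by parts in $\mathcal G$ shows that the last term contributes $O(N^{-1/3})$. Passing to the limit with (A.6) and (B.2), and recalling that $T$ is a function of $R$, gives (B.7).

### B.5. The inequality

Put $x_c=\widehat{X^c}$ and $g=g(s)=[R](s)\ge0$. Note that $\widehat{\Sigma^c}=\widehat R\ge0$ and $[\Sigma^c]=g$. Dropping the class index, (B.4) and (B.6) give

$$\begin{aligned}\widehat W&=\widehat Rx,&\widehat Z&=\widehat R(1-\widehat Rx),\\W(0)&=x\Sigma(0)-\widehat RP(0),&Z(0)&=(1-\widehat Rx)\Sigma(0)-\widehat RW(0),\\ [W]&=gx-(\widehat R-g)[P],&[Z]&=(1-\widehat Rx)g-(\widehat R-g)[W].\end{aligned}$$

By (B.3), the matrices $\widehat{\mathbf C}$, $\mathbf C(0)$ and $[\mathbf C](s)$ are positive semidefinite. Apply the congruence by $\left(\begin{smallmatrix}1&b\\0&1\end{smallmatrix}\right)$, with $b=\widehat R$ for $\mathbf C(0)$ and $b=\widehat R-g$ for $[\mathbf C]$. This gives

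$$\begin{pmatrix}\Sigma(0)&x\Sigma(0)\\x\Sigma(0)&P(0)\end{pmatrix}\succeq0,\qquad\begin{pmatrix}g(1-gx)&gx\\gx&[P]\end{pmatrix}\succeq0.$$

Together with $\widehat Z\ge0$, these imply, for each class,

$$\widehat Rx_c\le1,\qquad P^c(0)\ge x_c^2\Sigma^c(0),\qquad gx_c<1,\qquad[P^c]\ge\frac{gx_c^2}{1-gx_c}.\tag{B.8}$$

Next put $\Pi=\sum_c\zeta_c[P^c]=-[Y]$. Since $\widehat T\ge0$, (B.4) and (B.7) give $\widehat Y>0$, hence $m<0$, and

$$\widehat T=\frac1{\widehat Y},\qquad T(0)=\frac{\sum_c\zeta_cP^c(0)}{\widehat Y^2},\qquad[T]=\frac{\Pi}{\widehat Y(\widehat Y+\Pi)}.$$

Let $h_c=(x_c)_+$ and $B=\beta\mu_1+\sum_c\zeta_ch_c$, so that $B\ge\widehat Y$. The first two inequalities of (B.8) give

$$\widehat T\ge\frac{\widehat R\sum_c\zeta_ch_c^2}{B^2},\qquad T(0)\ge\frac{\sum_c\zeta_ch_c^2\,\Sigma^c(0)}{B^2}.\tag{B.9}$$

Set $\tilde h_c=h_c/(1-gh_c)$. By (B.8), $\Pi\ge g\sum_c\zeta_ch_c\tilde h_c=\sum_c\zeta_c(\tilde h_c-h_c)$. The expression for $[T]$ increases with $\Pi$ and decreases with $\widehat Y$, so

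$$[T]\ge\frac gB\cdot\frac{\sum_c\zeta_ch_c\tilde h_c}{\beta\mu_1+\sum_c\zeta_c\tilde h_c}\ge\frac{g\sum_c\zeta_ch_c^2}{B^2}.\tag{B.10}$$

The last step uses $\tilde h_c\ge h_c$ and Chebyshev's sum inequality with weights $\zeta_ch_c$, which applies because $1/(1-gh_c)$ increases with $h_c$:

$$\Big(\sum_c\zeta_ch_c\tilde h_c\Big)\Big(\sum_c\zeta_ch_c\Big)\ge\Big(\sum_c\zeta_ch_c^2\Big)\Big(\sum_c\zeta_c\tilde h_c\Big).$$

Insert (B.9) and (B.10) into (B.5) for $T$, and then use (B.5) for $\Sigma^c$. With the Cauchy–Schwarz inequality, we obtain

$$\tau^2\ge\frac1{B^2}\sum_c\zeta_ch_c^2\Big(\alpha^2+\frac1{\tilde q_c}\Big)\ge\frac{(\sum_c\zeta_ch_c)^2}{B^2\tilde J(\alpha^2)}=\frac{(1-\beta\mu_1/B)^2}{\tilde J(\alpha^2)}.$$

Finally, $\beta\mu_1/B\le\beta\mu_1/\widehat Y=\mu_1|m|/\ell$ by (B.7). □

## C. Tightness: Proof of Theorem 3.2

Normalize $\sigma$, $\Psi$ and $\theta_0$ as at the start of Appendix A.1. Put $x=e/\sqrt N$, $\alpha_\star=\sqrt{a_\star}$, $\alpha=\alpha_\star+\epsilon$ and $b=\sqrt{\delta/(a_\star(\zeta-\delta))}$. Multiply the objective (1.2) by $\sqrt{M/N}$ and subtract a constant. By (A.1), on $\|x\|\le\alpha$ the result is within $O(1/E)+o(1)$ of

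$$\Phi(x)=N^{-1/2}\big(\|w-Q^{1/2}Gx\|+bt_\star f(x)\big).$$

By convexity, it suffices to show that $\min_{\|x\|=\alpha}\Phi$ exceeds $\min_{\|x\|\le\alpha_\star}\Phi$ by a positive constant w.h.p.

For independent standard normal vectors $g$ and $h$, let

$$\phi(x)=N^{-1/2}\max_{\|v\|\le1}\big\{v\cdot(w+\|x\|Q^{1/2}g)-\|Q^{1/2}v\|\,h\cdot x+bt_\star f(x)\big\}.$$

The CGMT [8], applied in the variable $Q^{1/2}v$, gives $\mathbb P(\min_{\mathcal X}\Phi<t)\le2\mathbb P(\min_{\mathcal X}\phi\le t)$ for compact $\mathcal X$. If $\mathcal X$ is also convex, it gives $\mathbb P(\min_{\mathcal X}\Phi>t)\le2\mathbb P(\min_{\mathcal X}\phi\ge t)$.

Define $d_i=h_i-t_\star$ for $i\le S$ and $d_i=\operatorname{sign}(h_i)(|h_i|-t_\star)_+$ otherwise. Then $h\cdot x-t_\star f(x)\le d\cdot x$, with equality at $x=d$. In probability, $\|d\|^2/N\to\delta$. The first-order condition for $t_\star$ gives $f(d)/N\to0$, so $h\cdot d/N\to\delta$.

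**Inner ball.** Let $r=(I+a_\star Q)^{-1}(w+\alpha_\star Q^{1/2}g)$. Then $\|r\|^2/N\to\zeta-\delta$ and $\|Q^{1/2}r\|^2/N\to\delta/a_\star$. For $\|v\|\le1$,

$$v\cdot(r+a_\star Qr)\le\|r\|+a_\star\|Q^{1/2}r\|\,\|Q^{1/2}v\|.$$

At $x=\alpha_\star d/\|d\|$, both $h\cdot x$ and $a_\star\|Q^{1/2}r\|$ equal $(\alpha_\star\sqrt\delta+o(1))\sqrt N$. Hence $\phi(x)\le\sqrt{\zeta-\delta}+o(1)$.

**Outer sphere.** Take the unit vector $v$ proportional to the vector with entries

$$\frac{w_j+\alpha\sqrt{q_j}\,g_j}{\sqrt{(1+\alpha^2q_j)(1+a_\star q_j)}}.$$

This vector has the same law as $r$, so $\|Q^{1/2}v\|\to b$. Uniformly over $\|x\|=\alpha$,

$$\phi(x)\ge\frac\zeta{\sqrt{\zeta-\delta}}\int\sqrt{\frac{1+\alpha^2q}{1+a_\star q}}\,d\nu(q)-b\alpha\sqrt\delta-o(1).$$

For $q>0$ we have $\sqrt{(1+\alpha^2q)(1+a_\star q)}>1+\alpha\alpha_\star q$. So the first term is strictly larger than $\sqrt{\zeta-\delta}+b\alpha\sqrt\delta$. This gives a constant gap for $\phi$, and the CGMT transfers it to $\Phi$. □

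## D. The low-SNR example: Proof of Proposition 4.1

In this appendix $E<1$, and constants depend only on $\zeta$ and $\Delta$. W.h.p. the singular values of $A$ lie in a fixed interval $[c_0,C_0]$ with $c_0>0$, and $\|y\|\le C\sqrt N$.

Put $v=A^\top y$. The restriction of $A$ to $\theta_0^\perp$ is independent of $y$. Hence the empirical law of $(\theta_{0,i},v_i)$ converges in probability, with second moments, to that of

$$(\Theta,V),\qquad V=\zeta\Theta+\sqrt{\zeta(1+\Delta E^2)}\,H,$$

where $\Theta/E$ is Bernoulli$(\Delta)$ and independent of $H$.

### D.1. Part (a)

Suppose that a solution $\widehat\theta$ has $dN$ nonzero entries and improves on the zero estimate. We have $\theta_0\cdot\widehat\theta\le E\sqrt{dN}\|\widehat\theta\|$. So $\|\widehat\theta\|\le2E\sqrt{dN}$, and the gain in squared r.m.s.e. is at most $E^2d$. It suffices to exclude $d\ge e^{-c/E^2}$.

The residual is nonzero because $M>N$. The optimality condition is therefore $v-A^\top A\widehat\theta\in\lambda\,\partial\|\widehat\theta\|_1$ for some $\lambda>0$. With $C_1=4C_0^2$, at most $dN/4$ entries of $A^\top A\widehat\theta$ exceed $C_1E$ in magnitude. Thus at least $3dN/4$ of the $|v_i|$ are at least $\lambda-C_1E$, and at most $dN/4$ exceed $\lambda+C_1E$.

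Let $\bar F(t)=\mathbb P(|V|>t)$. If $d\ge e^{-c/E^2}$, uniform convergence of distribution functions gives

$$\bar F(\lambda-C_1E)\ge2d/3\ge2\bar F(\lambda+C_1E).$$

The first inequality and the Gaussian tail of $V$ force $\lambda\le C(1+\sqrt c/E)$. Since $-\bar F'(t)/\bar F(t)\le C(1+t_+)$, the logarithm of the ratio of the two tail probabilities is at most $C(E+\sqrt c)$. For small $c$ and $E$ this is less than $\log2$, a contradiction. □

### D.2. Part (b)

Set $\lambda=C_2\sqrt{\log(1/E)}$ and $s=\epsilon E^2/\lambda$, where $C_2$ is a large constant and $\epsilon$ a small one. The constant $K\ge\lambda/s$ is chosen last. Let $(b_n,g_n)$ be an independent Poisson process on $\mathbb R^M\times\mathbb R$ with intensity $db\,e^gdg$, and define

$$L(r)=\min_n\Big\{\frac{\|b_n\|^2}{2\lambda}+sg_n+K\sqrt N\|r-b_n\|\Big\}.$$

Only finitely many of the values $\|b_n\|^2/(2\lambda)+sg_n$ lie below any given level. So $L$ is bounded below and $K$-regular, and $\mathcal M(L,1)$ is nonempty.

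By the Gumbel-max property of Poisson processes (see [21]), joint minimization over $(n,\theta)$ almost surely selects a unique codeword $b$. Given $(A,y)$, its density is proportional to $e^{-\mathcal E(b)/s}$, where

$$\mathcal E(b)=\frac{\|b\|^2}{2\lambda}+\min_\theta\big\{K\sqrt N\|y-b-A\theta\|+\|\theta\|_1\big\}.$$

Write $y-b=A\vartheta+u$ with $u$ orthogonal to the range of $A$. Comparing an inner minimizer $\widehat\theta$ with $\vartheta$ gives

$$K\big(\|u\|^2+c_0^2\|\widehat\theta-\vartheta\|^2\big)^{1/2}\le K\|u\|+\|\widehat\theta-\vartheta\|.$$

Hence $\|\widehat\theta-\vartheta\|\le C\|u\|/K$, and

$$\mathcal E(b)=\frac{\|y-A\vartheta\|^2}{2\lambda}+\|\vartheta\|_1+\frac{\|u\|^2}{2\lambda}+(K+O(1))\sqrt N\|u\|.$$

For large $K$ it follows that $\|u\|\le\sqrt N$ w.h.p. Rescaling $u$ shows that the $O(1)$ term changes the integral over $u$ by a factor of at most $e^{CN/K}$. So the density of $x=\vartheta/s$ is at most $e^{CN/K}$ times the probability density proportional to

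$$\exp\Big(\frac{v\cdot x}\lambda-\|x\|_1-\frac s{2\lambda}\|Ax\|^2\Big).$$

Let $\bar v$ be $v/\lambda$ with entries clipped to $[-\frac12,\frac12]$. Let $\pi$ be the product law with density proportional to $\exp(\bar v\cdot x-\|x\|_1)$. For large $C_2$ and small $E$, w.h.p.,

$$\|v/\lambda-\bar v\|^2\le Ce^{-\lambda^2/C}N\le(s/\lambda)^2N.$$

The remaining exponent, $(v/\lambda-\bar v)\cdot x-s\|Ax\|^2/(2\lambda)$, is therefore at most $(s/\lambda)(CN-c\|x\|^2)$. Its $\pi$-mean is at least $-CNs/\lambda$. By Jensen's inequality and $K\ge\lambda/s$, the density of $x$ with respect to $\pi$ is at most

$$\exp\big((s/\lambda)(CN-c\|x\|^2)\big).\tag{D.1}$$

In particular, $\|x\|^2\le CN$ w.h.p.

Under $\pi$, the coordinate $x_i$ has mean $2\bar v_i/(1-\bar v_i^2)$. This is an odd nondecreasing function of $v_i$, with slope at least $2/\lambda$ on $[-\lambda/2,\lambda/2]$. By the limiting law of $v$, its average over the support is at least $E/\lambda$ w.h.p. Bernstein's inequality then gives

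$$\pi\big(\theta_0\cdot x<SE^2/(2\lambda)\big)\le e^{-cNE^2/\lambda^2}.$$

Since $s/\lambda=\epsilon E^2/\lambda^2$, the bound (D.1) keeps this event negligible when $\epsilon$ is small. Hence, w.h.p.,

$$\frac{\|\vartheta-\theta_0\|^2}N\le\frac{\|\theta_0\|^2}N-\Big(\epsilon\frac SN-C\epsilon^2\Big)\frac{E^4}{\lambda^2}.$$

Take $\epsilon$ small, and then $K$ so large that the bound $\|\widehat\theta-\vartheta\|\le C\sqrt N/K$ preserves half of this gain. This proves (b) for the random loss.

By Fubini's theorem, some realization of the Poisson process works for each $N$. Its success probability is the same for every support, because the columns of $A$ are exchangeable. □
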